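\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Path Learning with Pooled Logs:\\If One Policy Covers, Every Exploring Policy Does}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
In this paper, we study when regression on total yields finds an optimal path from a log pooled over several Markov policies.
The key is a general fact about finite-horizon Markov decision processes:
if some policy has all-policy concentrability $C$, then every policy that gives each action probability at least $\gamma$ has concentrability at most $\gamma^{1-\lceil C\rceil}$.
This bound is attained, and it involves neither the horizon nor the number of states.
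Consequently, trajectory advantage regression learns from any pool of such policies with a sample size proportional to $\gamma^{-C}$ and linear in the horizon.
For two policies the cost is also polynomial in all parameters, whereas for three every algorithm can be forced to pay $\gamma^{-\Omega(C)}$.
\end{abstract}

\section{Introduction}

Offline path learning (PL) asks for a path of high yield, given only logged paths and their noisy total yields.
Trajectory advantage regression (TAR)~\cite{Miy25} fits the yields by a sum of nonpositive advantages and reads off a path greedily.
Its justification in \cite{Miy25} is at the population level, with every feasible path in the support of the log.
A finite log misses almost all paths, so the usefulness of TAR depends on whether a good fit to the logged paths extrapolates to the others.

It does if the log comes from \emph{one} Markov policy that covers the state-action pairs, as shown by Jia, Rakhlin and Xie~\cite{JRX25}.
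Path logs, however, are usually pooled over many drivers, dispatching rules or versions of a model.
A pool may cover well even though none of its members does, and a mixture of Markov policies is not Markov.

Our approach is to show that coverage is largely a property of the environment rather than of the log.
Call a policy \emph{$\gamma$-exploring} if it always gives every available action probability at least $\gamma$, and let $C(\rho)$ be the all-policy concentrability coefficient of a policy $\rho$.
The main theorem states that, in every finite-horizon Markov decision process (MDP),
\[
    C(\mu)\le \gamma^{\,1-\lceil C(\rho)\rceil}
    \qquad\text{for every policy $\rho$ and every $\gamma$-exploring policy $\mu$.}
\]
Thus the standard assumption of offline reinforcement learning (RL), that the behavior policy has bounded all-policy concentrability, can hold only where uniformly random actions have bounded concentrability too.

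We use this theorem to determine the price of pooling.
Consider a pool of $\gamma$-exploring Markov policies with joint concentrability $C$, horizon $H$, and a realizable model class $\Theta$.
Up to constants, the number of paths needed to find an $\eps$-optimal one with probability $3/4$ is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Policies in the pool & Sufficient for TAR & Necessary in the worst case\\
\hline
at most two & $H^3(C/\gamma)\log(e|\Theta|)/\eps^2$ & \\
three or more & $H\gamma^{-C}\log(e|\Theta|)/\eps^2$ & $\gamma^{-\Omega(C)}/\eps^2$\\
\hline
\end{tabular}
\end{center}
In particular, the polynomial equivalence between learning from total yields and learning from per-step rewards survives the pooling of two exploring policies and fails for three.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:transfer} proves the main theorem.
Section~\ref{sec:tar} derives the guarantees for TAR, and Section~\ref{sec:lower} gives the lower bound.
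Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and remaining questions.

\section{Preliminaries}
\label{sec:prelim}

Inequalities between functions are pointwise.
For a function $w$ of state-action pairs, we write $w(s):=\sum_a w(s,a)$.
Throughout, $0<\gamma\le 1/2$.

\paragraph{MDP and policies.}
The state space $\Scal=\Scal_1\sqcup\dots\sqcup\Scal_H$ is finite and layered.
Each state $s$ has a finite nonempty action set $\Acal(s)$.
The first state is drawn from a distribution $P_1$ on $\Scal_1$.
The kernel $P_+(\cdot|s,a)$ leads to the next layer, and from $\Scal_H$ to a terminal symbol $s_{H+1}=\bot$.
A \emph{path} is a sequence $\psi=(s_1,a_1,\ldots,s_H,a_H)$ that can occur.

A policy may use the whole history and private randomness.
It is \emph{Markov} if its action distribution depends on the current state only.
It is \emph{$\gamma$-exploring} if, given any history, every available action has probability at least $\gamma$.
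We write $\E^\pi$ for the expectation under $\pi$, and $d^\pi(s,a)$ for the probability that the path contains $(s,a)$.

\paragraph{Flows.}
A function $w\ge0$ of state-action pairs is a \emph{flow of mass $\alpha$} if
\begin{equation}
    w(s)=\alpha P_1(s)+P_+w(s)\quad\text{for all }s\in\Scal,
    \qquad
    P_+w(s):=\sum_{s',a'}P_+(s|s',a')\,w(s',a').
    \label{eq:flow}
\end{equation}
Every $d^\pi$ is a flow of mass one.
Since $P_+w(s)$ involves only the layer before $s$, a flow of mass zero vanishes.

\paragraph{Coverage.}
The \emph{all-policy concentrability coefficient}~\cite{Mun03,CJ19} of a policy $\rho$ is the least $C(\rho)\ge1$ such that $d^\pi\le C(\rho)\,d^\rho$ for every policy $\pi$; it is infinite if there is no such number.
Any policy can be changed to play $a$ at $s$ without changing its probability of reaching $s$.
Hence, if $C(\rho)<\infty$,
\begin{equation}
    d^\pi(s)\le C(\rho)\,d^\rho(s,a)\qquad\text{for all $\pi$, $s$ and $a\in\Acal(s)$.}
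    \label{eq:cover}
\end{equation}
We put $C^\star:=\inf_\rho C(\rho)$, which depends on the MDP alone.

\paragraph{Pools.}
A \emph{logger} is a $\gamma$-exploring Markov policy.
A \emph{pool} of loggers $\mu_1,\ldots,\mu_k$ is the policy $\rho$ that draws an index $i$ with probability $\omega_i$ and follows $\mu_i$ for the whole path.
Thus $\E^\rho=\sum_i\omega_i\E^{\mu_i}$.

\paragraph{Offline PL.}
A function of paths is \emph{additive} if it has the form $F(\psi)=\sum_{t=1}^H f(s_t,a_t)$.
In PL the transitions are deterministic, so the MDP is a layered graph; the start $s_1$ may still be random.
The yield $J(\psi)\in[0,1]$ is an unknown additive function.
The learner sees $n$ independent pairs $(\psi_i,y_i)$, where $\psi_i$ is generated by $\rho$, $y_i\in[0,1]$ and $\E[y_i|\psi_i]=J(\psi_i)$.
A policy $\hat\pi$ is \emph{$\eps$-optimal} if $\max_\pi\E^\pi J-\E^{\hat\pi}J\le\eps$.

For $0\le t\le H$, let $\psi^t$ denote the start together with the first $t$ actions, and let $V^*(\psi^t)$ be the largest yield of a completion of $\psi^t$.
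The advantage decomposition of \cite{Miy25} reads
\[
    V^*(\psi^t)=V^*(s_1)+\sum_{u=1}^t A^*(s_u,a_u),
    \qquad \max_a A^*(s,a)=0 .
\]
Additivity of $J$ says exactly that the advantage depends on the history only through the current state.
Taking the history itself as the state, as in \cite{Miy25}, is allowed; good coverage becomes possible when histories merge.

\section{Coverage Transfer}
\label{sec:transfer}

This section allows stochastic transitions.
We compare an arbitrary exploring policy $\mu$ with an arbitrary covering policy $\rho$.
The two may differ at every step, and their path distributions may be almost mutually singular.
The idea is to cut the flow $d^\rho$ into $\lceil C(\rho)\rceil$ flows of equal mass, so that each further piece costs a single factor $1/\gamma$ relative to $d^\mu$.

\begin{theorem}[Coverage transfer]
\label{thm:transfer}
Let $\rho$ be any policy with $C(\rho)<\infty$, and let $\mu$ be any $\gamma$-exploring policy.
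Then
\[
    C(\mu)\le\gamma^{\,1-\lceil C(\rho)\rceil}.
\]
For every integer $C\ge2$ and every $\gamma\le1/2$, there is an example with $C(\rho)=C$ in which equality holds.
\end{theorem}

\begin{proof}
Put $N:=\lceil C(\rho)\rceil$, $p:=d^\rho$, $q:=d^\mu$ and $K_j:=\gamma^{1-j}/N$.
Since $\mu$ explores, $q(s,a)\ge\gamma q(s)$.
We construct flows $w_1,\ldots,w_N$ such that
\begin{equation}
    w_j\text{ has mass }j/N
    \qquad\text{and}\qquad
    w_j\le\min\{p,\,K_jq\}.
    \label{eq:invariant}
\end{equation}
For $j=1$ take $w_1:=q/N$, which is at most $p$ by the definition of $C(\rho)$.

Suppose $w_j$ is given and $j<N$.
Define the spare capacity
\[
    b:=\min\{p,\,K_{j+1}q\}-w_j\ \ge\ 0 .
\]
Let $\pi$ be the Markov policy with $\pi(a|s)=b(s,a)/b(s)$, chosen arbitrarily where $b(s)=0$, and let $v:=d^\pi/N$.
We claim that $v\le b$.
Granting this, $w_{j+1}:=w_j+v$ satisfies \eqref{eq:invariant}.

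We prove the claim by induction on the layer.
Fix a state $s$ and suppose $v\le b$ on all earlier layers.
By the choice of $\pi$, it suffices to show $v(s)\le b(s)$.
There are three cases.

\emph{Case 1: $p(s,a)\le K_{j+1}q(s,a)$ for all $a$.}
The function $u:=p-w_j$ is a flow of mass $1-j/N\ge1/N$.
It satisfies $u\ge b$ everywhere and $u(s)=b(s)$.
By \eqref{eq:flow} and the induction hypothesis,
\[
    b(s)=u(s)\ \ge\ \tfrac1N P_1(s)+P_+u(s)\ \ge\ \tfrac1N P_1(s)+P_+v(s)=v(s).
\]

\emph{Case 2: $p(s,a)\ge K_{j+1}q(s,a)$ for all $a$.}
The same computation applies to $u:=K_{j+1}q-w_j$.
This is a flow of mass $(\gamma^{-j}-j)/N\ge(2^j-j)/N\ge1/N$.

\emph{Case 3: neither holds.}
Then there are distinct actions $a,a'$ such that the minimum in the definition of $b$ equals $p(s,a)$ at $a$ and $K_{j+1}q(s,a')$ at $a'$.
Keeping only these two terms of the minimum,
\begin{align*}
    b(s)
    &\ge p(s,a)+K_{j+1}q(s,a')-w_j(s)\\
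    &\ge p(s,a)+K_jq(s)-w_j(s) &&(\because q(s,a')\ge\gamma q(s))\\
    &\ge p(s,a) &&(\because \eqref{eq:invariant})\\
    &\ge d^\pi(s)/N=v(s). &&(\because \eqref{eq:cover})
\end{align*}
This proves the claim, and so \eqref{eq:invariant} holds for all $j\le N$.

Now $p-w_N$ is a flow of mass zero, whence $p=w_N\le K_Nq$.
Every policy $\pi'$ therefore satisfies $d^{\pi'}\le Np\le\gamma^{1-N}q$, which is the asserted bound.

For equality, take a combination lock of length $H=C-1$.
The path starts in an open state.
Each open state has two actions: one keeps the state open, and the other moves to a closed state.
Closed states have a single action and stay closed.
There are $C$ paths, and the uniform distribution $\rho$ over them has $C(\rho)=C$.
The policy $\mu$ that keeps the state open with probability $\gamma$ takes the last such action with probability $\gamma^H$.
Hence $C(\mu)\ge\gamma^{1-C}$.
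\end{proof}

Thus no MDP, however long, large or noisy, separates exploring policies from covering policies more than the combination lock does.
Since $\lceil C\rceil-1<C$, taking the infimum over $\rho$ gives the following.

\begin{corollary}
\label{cor:uniform}
Every $\gamma$-exploring policy $\mu$ satisfies $C(\mu)\le\gamma^{-C^\star}$.
In particular, if all action sets have size at most $A$, where $A\ge2$, the uniformly random policy satisfies
\[
    C^\star\le C(\mathrm{unif})\le A^{C^\star}.
\]
\end{corollary}

Any offline guarantee stated in terms of all-policy concentrability therefore applies to data gathered by random actions, with coefficient at most $A^{C^\star}$.
The covering policy need not be known or ever executed.
Conversely, in an MDP with $C(\mathrm{unif})\ge A^{\Omega(H)}$, every behavior policy has concentrability $\Omega(H)$.

\section{TAR with Pooled Logs}
\label{sec:tar}

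The error of a fitted yield model is an additive function.
We therefore define the \emph{extrapolation coefficient} $\Gamma(\rho)$ as the least constant such that
\begin{equation}
    \E^\pi F^2\le\Gamma(\rho)\,\E^\rho F^2
    \qquad\text{for all additive $F$ and all policies $\pi$.}
    \label{eq:gamma}
\end{equation}
Coverage alone does not bound it.
With one state per layer and two binary actions in sequence, the equal mixture of the paths $00$ and $11$ has concentrability $2$, yet $F=a_1-a_2$ vanishes on it.
For pools of exploring policies we have the following bounds, which again allow stochastic transitions.

\begin{theorem}[Extrapolation from pools]
\label{thm:pool}
Let $\rho$ be a pool of $k$ loggers with arbitrary weights.
\begin{enumerate}
    \item[(a)] For every $k$, $\ \Gamma(\rho)\le(H+1)\,\gamma^{-C^\star}\le(H+1)\,\gamma^{-C(\rho)}$.
    \item[(b)] If $k\le2$, then $\Gamma(\rho)\le4H^3\,C(\rho)/\gamma$.
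\end{enumerate}
\end{theorem}

\begin{proof}
Fix $F=\sum_tf(s_t,a_t)$.
For $s\in\Scal_t$, let $V^i(s)$ be the expectation of $\sum_{u\ge t}f(s_u,a_u)$ when $\mu_i$ is run from $s$, and let $V^i(\bot):=0$.
Define
\[
    \xi^i_0:=V^i(s_1),\qquad
    \xi^i_t:=f(s_t,a_t)+V^i(s_{t+1})-V^i(s_t)\quad(1\le t\le H).
\]
Then $F=\sum_{t=0}^H\xi^i_t$ on every path.
Because $\mu_i$ is Markov, the terms with $t\ge1$ are martingale differences under $\mu_i$.
Hence
\begin{equation}
    \E^{\mu_i}F^2=\sum_{t=0}^H\E^{\mu_i}(\xi^i_t)^2 .
    \label{eq:variance}
\end{equation}

(a) The term $\xi^i_0$ depends only on $s_1$, and $\xi^i_t$ only on $(s_t,a_t,s_{t+1})$.
By the Cauchy--Schwarz inequality and \eqref{eq:variance},
\[
    \E^\pi F^2\le(H+1)\sum_{t=0}^H\E^\pi(\xi^i_t)^2\le(H+1)\,C(\mu_i)\,\E^{\mu_i}F^2 .
\]
Apply Corollary~\ref{cor:uniform} to each $\mu_i$ and average with the weights $\omega_i$.

(b) We may assume $k=2$.
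Assign to each state $s$ an \emph{owner} $i(s)\in\{1,2\}$ with $\omega_{i(s)}d^{\mu_{i(s)}}(s)\ge d^\rho(s)/2$.
The owner explores, so every policy $\pi$ satisfies
\[
    d^\pi(s,a)\le C(\rho)\,d^\rho(s)\le\frac{2C(\rho)}{\gamma}\,\omega_{i(s)}\,d^{\mu_{i(s)}}(s,a).
\]
Put $\zeta_0:=\xi_0^{i(s_1)}$ and $\zeta_t:=\xi_t^{i(s_t)}$ for $t\ge1$.
The last display and \eqref{eq:variance} give
\begin{equation}
    \sum_{t=0}^H\E^\pi\zeta_t^2\le B^2:=\frac{2C(\rho)}{\gamma}\,\E^\rho F^2
    \qquad\text{for every policy $\pi$.}
    \label{eq:owner}
\end{equation}

It remains to control the disagreement $D:=V^1-V^2$, which matters when the owner changes.
Note that $D(s_t)-D(s_{t+1})=\xi^2_t-\xi^1_t$.
Let $\sigma$ be the Markov policy that, at each state, follows the logger that is \emph{not} the owner.
Under $\sigma$, the increment belonging to that logger has conditional mean zero, and the other increment is $\zeta_t$.
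Thus, running $\sigma$ from $s_t=s$ and using $D(\bot)=0$,
\[
    |D(s)|\le\E^\sigma\bigl[\,|\zeta_t|+|D(s_{t+1})|\bigm| s_t=s\bigr]
    \le\E^\sigma\Bigl[\,\sum_{u=t}^H|\zeta_u|\Bigm| s_t=s\Bigr].
\]
Apply \eqref{eq:owner} to the policy that follows $\pi$ before step $t$ and $\sigma$ afterwards.
With the Jensen and Cauchy--Schwarz inequalities, this gives $\E^\pi D(s_t)^2\le HB^2$.

Finally, let $U(s):=V^{i(s)}(s)$ and $U(\bot):=0$.
We have $F=U(s_1)+\sum_{t}\{f(s_t,a_t)+U(s_{t+1})-U(s_t)\}$, and the $t$-th summand differs from $\zeta_t$ by at most $|D(s_{t+1})|$.
Therefore $|F|\le\sum_{t=0}^H|\zeta_t|+\sum_{t=2}^H|D(s_t)|$, and
\[
    (\E^\pi F^2)^{1/2}\le\sqrt{H+1}\,B+(H-1)\sqrt H\,B\le H\sqrt{2H}\,B .
\]
Squaring proves (b).
\end{proof}

Part (a) needs no coverage assumption on the log beyond a bound on $C^\star$.
It also tolerates contamination.
If a pool makes up a fraction $\omega$ of the log and the remaining paths come from arbitrary policies, the bound grows only by a factor $1/\omega$.

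We now turn to TAR in the PL setting.
Let $\Theta$ be a finite class of models
\[
    V_\theta(\psi^t):=c_\theta(s_1)+\sum_{u=1}^tA_\theta(s_u,a_u),
    \qquad \max_aA_\theta(s,a)=0,\qquad 0\le V_\theta\le1 ,
\]
and assume that one of them equals $V^*$.
The normalization $\max_aA_\theta=0$ strengthens the sign constraint $A_\theta\le0$ of \cite{Miy25}; the true advantage satisfies it.
For any distribution $P_0$ on prefixes, TAR computes
\begin{equation}
    \hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ 
    \E_{P_0}[V_\theta]+\frac{\lambda}{2n}\sum_{i=1}^n\bigl(y_i-V_\theta(\psi_i)\bigr)^2
    \label{eq:tar}
\end{equation}
and returns the greedy policy $\hat\pi(s)\in\operatorname{argmax}_aA_{\hat\theta}(s,a)$.
It uses neither the loggers nor the information of which logger produced which path.

\begin{corollary}[Optimization and attribution]
\label{cor:tar}
Let $\lambda\ge2n$ and $\beta\in(0,1)$, and put
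\[
    \eps_n:=7\sqrt{\Gamma(\rho)\log(e|\Theta|/\beta)/n}.
\]
With probability at least $1-\beta$, the policy $\hat\pi$ is $\eps_n$-optimal, and
\[
    \E^\pi\bigl[(A_{\hat\theta}-A^*)(s_t,a_t)^2\bigr]\le\eps_n^2
    \qquad\text{for every policy $\pi$ and every step $t$.}
\]
\end{corollary}

\begin{proof}
On complete paths, $F_\theta:=V_\theta-J$ is additive.
Let $\delta_\theta^2:=\E^\rho F_\theta^2$ and $X_\theta:=(y-V_\theta(\psi))^2-(y-J(\psi))^2$.
Then $|X_\theta|\le1$, $\E X_\theta=\delta_\theta^2$ and $\E X_\theta^2\le4\delta_\theta^2$.
Write $\bar X_\theta$ for the sample mean and $L:=\log(|\Theta|/\beta)$.
By Bernstein's inequality and a union bound, with probability at least $1-\beta$, every $\theta$ satisfies
\[
    \delta_\theta^2-\bar X_\theta\le\sqrt{\frac{8\delta_\theta^2L}{n}}+\frac{4L}{3n}
    \le\frac{\delta_\theta^2}{2}+\frac{16L}{3n}.
\]
Comparing $\hat\theta$ with the true model in \eqref{eq:tar} gives $\bar X_{\hat\theta}\le2/\lambda\le1/n$.
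Hence $\delta_{\hat\theta}^2\le11(L+1)/n$, and \eqref{eq:gamma} yields
\begin{equation}
    \E^\pi F_{\hat\theta}^2\le\eps_n^2/4\qquad\text{for every policy $\pi$.}
    \label{eq:uniform_fit}
\end{equation}

By the normalization, $V_{\hat\theta}(\psi^t)$ is the maximum of $V_{\hat\theta}$ over the completions of $\psi^t$.
So $|V_{\hat\theta}-V^*|(\psi^t)$ is at most the maximum of $|F_{\hat\theta}|$ over these completions.
Since transitions are deterministic, there is a policy that follows $\pi$ for $t$ steps and then takes the maximizing completion.
Applying \eqref{eq:uniform_fit} to it gives
\begin{equation}
    \E^\pi\bigl[(V_{\hat\theta}-V^*)(\psi^t)^2\bigr]\le\eps_n^2/4\qquad(0\le t\le H).
    \label{eq:prefix_fit}
\end{equation}
The advantage error at step $t$ is the difference of the value errors at $\psi^t$ and $\psi^{t-1}$, which proves the second assertion.
For the first, the greedy path $\hat\psi$ from $s_1$ has $V_{\hat\theta}(\hat\psi)=V_{\hat\theta}(s_1)$.
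Its regret is thus $(V^*-V_{\hat\theta})(s_1)+F_{\hat\theta}(\hat\psi)$, whose mean is at most $\eps_n$ by \eqref{eq:uniform_fit} and \eqref{eq:prefix_fit}.
\end{proof}

Theorem~\ref{thm:pool} and Corollary~\ref{cor:tar} give the upper bounds stated in the introduction.
The argument up to \eqref{eq:uniform_fit} does not use deterministic transitions.
It shows that in a stochastic MDP, least squares over a finite realizable class of additive $[0,1]$-valued returns yields a reward model that is accurate under all policies at the same rate.

\section{Hardness with Three Loggers}
\label{sec:lower}

The lock shows that a single logger can cover exponentially worse than the best policy.
It does not show that a pool which itself covers well can be hard to learn from, and by Theorem~\ref{thm:pool}(b) this never happens with two loggers.
We now show that it happens with three.

The graph is a circle that is repeatedly wrapped twice around itself.
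Each logger covers a third of the circle.
After a doubling, its arc is still shorter than the circle, so it can steer back without remembering how it arrived.
The log then visits every edge, but almost never contains a path that winds around the circle.
Two arcs that cover the circle leave no such room.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property.
For all $C\ge C_0$ and $\gamma\le1/256$, there exist a graph with one start, three actions and $H\le C^2\log(1/\gamma)$, and an equally weighted pool $\rho$ of three loggers, such that
\[
    C(\rho)\le C\qquad\text{and}\qquad\Gamma(\rho)\ge\gamma^{-cC}.
\]
Moreover, for every $0<\eps\le1/8$ there are two additive yields with Bernoulli observations such that any learner which is $\eps$-optimal with probability at least $3/4$ under both needs
\[
    n\ge\gamma^{-cC}/\eps^2 .
\]
This holds even if the learner knows the graph, the loggers and the logger of each path.
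\end{theorem}

\begin{proof}
Let $M=3^\ell$ be the largest power of three with $3^{43}M\le C$.
By the choice of $C_0$, we may assume that $M$ exceeds any given absolute constant.
Put
\[
    G:=\gamma^{-1/4}\ge4,\qquad N:=\lceil M\log_2G\rceil,\qquad
    Z:=\{-\tfrac{M-1}2,\ldots,\tfrac{M-1}2\},
\]
and represent residues modulo $M$ in $Z$.

\emph{Step 1: the graph.}
A state consists of a layer and a position $z\in Z$, and the actions are $a\in\{-1,0,1\}$.
Starting from $z=0$, a path goes through
\begin{itemize}
    \item $\ell$ \emph{spreading} steps $z\mapsto3z+a$;
    \item \emph{block $0$}, which has $4M$ steps $z\mapsto z+a$, clipped to $Z$;
    \item for each $j=1,\ldots,N$, one \emph{doubling} step $z\mapsto2z\bmod M$ that ignores the action, followed by \emph{block $j$}, which has $4M$ steps $z\mapsto z+a\bmod M$.
\end{itemize}
The horizon is $H=\ell+4M+N(4M+1)\le C^2\log(1/\gamma)$.
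The \emph{lift} $\tilde z\in\mathbb Z$ of a path evolves by the same rules without reduction modulo $M$.
Let $F$ be $2^{-N}$ times the final lift.
If $z^{(0)}$ is the position at the end of block $0$, then
\[
    F=z^{(0)}+\sum_{j=1}^N2^{-j}\sum_{t\in\text{block }j}a_t ,
\]
so $F$ is additive.
Its maximum $F_{\max}$ is at least $M$, and by symmetry its minimum is $-F_{\max}$.
Let $g:=F/F_{\max}$.

\emph{Step 2: three policies with memory.}
Split $Z$ into consecutive intervals $U_1,U_2,U_3$ of $M/3$ points each.
The auxiliary policy $\tau_i$ acts uniformly in the spreading and doubling steps.
Its position after spreading is therefore uniform on $Z$.
It remembers the point $u\in U_i$ nearest to that position, called the \emph{anchor}.

The anchor determines a real \emph{target} $m$.
In block $0$ the target is $u$.
Each doubling step moves it from $u$ to $2u$, and during the next block it returns linearly to $u$.
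Within a block it thus moves by at most $1/4$ per step.
Let $x:=\tilde z-m$ be the deviation, which a doubling step doubles.
Within a block, $\tau_i$ acts uniformly if $|x|\le2$.
Otherwise it plays $-\operatorname{sign}(x)$ with probability $1-2\gamma$ and each other action with probability $\gamma$.
This policy is $\gamma$-exploring.

\emph{Step 3: the deviation stays small.}
Condition on $i$ and on the position after spreading.
Consider a step $x\mapsto x'$ within a block; clipping can only reduce $|x'|$.
We always have $|x'|\le|x|+5/4$.
If $|x|>2$, the preferred action gives $|x'|\le|x|-3/4$, so
\[
    \E\bigl[G^{2(|x'|-|x|)}\bigm|\text{past}\bigr]
    \le G^{-3/2}+2G^{-4}G^{5/2}=3G^{-3/2}\le G^{-1/2}.
\]
Using Jensen's inequality for $\kappa=1$, and $|x'|\le13/4$ when $|x|\le2$, we get for $\kappa\in\{1,2\}$
\[
    \E\bigl[G^{\kappa|x'|}\bigm|\text{past}\bigr]\le G^{-\kappa/4}G^{\kappa|x|}+G^{13\kappa/4}.
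\]
Note that $(1-G^{-\kappa/4})^{-1}\le4\le G^\kappa$.
Hence, if a block starts with deviation $x_0$, its deviation $x_h$ after $h$ steps satisfies
\begin{equation}
    \E\bigl[G^{\kappa|x_h|}\bigm|\text{past at the start of the block}\bigr]
    \le G^{\kappa(|x_0|-h/4)}+G^{17\kappa/4}.
    \label{eq:drift}
\end{equation}

Let $E_j$ be the event that blocks $0,\ldots,j$ all start with $|x|\le M$; the event $E_0$ is sure.
Let $X_j$ be the deviation at the end of block $j$.
By \eqref{eq:drift} with $\kappa=2$ and $h=4M$,
\[
    \E\bigl[G^{2|X_j|}\mathbf 1_{E_j}\bigr]\le1+G^{17/2}\le G^9 .
\]
Block $j+1$ starts at deviation $2X_j$.
Markov's inequality therefore gives $\Pr(E_j\setminus E_{j+1})\le G^{9-M}$.
Also, \eqref{eq:drift} with $\kappa=1$ gives $\E[G^{|x|}\mathbf 1_{E_j}]\le G^9+G^{17/4}\le G^{10}$ at every layer of block $j+1$.
Consequently,
\begin{equation}
    \Pr(|x|>r)\le G^{10-r}+NG^{9-M}\qquad(r\ge0)
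    \label{eq:tail}
\end{equation}
at every layer from the end of block $0$ on.
If block $0$ starts with $x=0$, then \eqref{eq:drift} shows that \eqref{eq:tail} holds throughout block $0$ as well.

\emph{Step 4: the three policies cover the graph.}
We claim that, under the equal mixture of $\tau_1,\tau_2,\tau_3$, every reachable state-action pair has probability at least $3^{-42}/(2M)$.
This is clear for the spreading steps.
For the others, fix $u\in Z$ and condition on the event that $u\in U_i$ and spreading ends at $u$.
This event has probability $1/(3M)$.
Given it, the anchor is $u$ and block $0$ starts with $x=0$.
Since $N\le MG$ and $M$ is large, \eqref{eq:tail} gives $\Pr(|x|\le11)\ge1/2$ at every later layer.

Within a block, an action that minimizes $|x'|$ has probability at least $1/3$ and gives $|x'|\le\max\{1/2,\,|x|-3/4\}$.
Once $|x|\le1/2$, any prescribed $z\in Z$ within distance $1$ of the next target is less than $2$ away from the integer $\tilde z$.
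It is therefore reached in one step with probability at least $1/3$.

Fix a layer $h\ge1$ steps into a block, and a point $z\in Z$ within distance $1$ of the target at that layer.
If $h\ge20$, then using the preceding $20$ steps as just described gives $\Pr(\tilde z=z)\ge3^{-20}/2$.
In particular, each block ends at $\tilde z=u$ with at least this probability, so every block starts with $x=0$ with at least this probability.
If $1\le h<20$, starting from $x=0$ then gives $\Pr(\tilde z=z)\ge3^{-40}/2$.
In all these cases $|x|\le1$ on arrival, so the next action is uniform.

It remains to vary $u$.
At a given layer the targets are $\{\alpha u:u\in Z\}$ for some $\alpha\in[1,2]$, so every $z\in Z$ is within distance $1$ of one of them.
At the first layer of a block, $x=0$ means that the position is $u$ or $2u\bmod M$.
Both range over all of $Z$, because $M$ is odd.
This proves the claim.

\emph{Step 5: removing the memory.}
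Let $\tilde\mu_i$ be the policy that, at layer $t$ and lift $\tilde z$, plays $a$ with probability $\Pr^{\tau_i}(a_t=a\mid\tilde z_t=\tilde z)\ge\gamma$.
The next lift is a function of the layer, the lift and the action.
By induction on $t$, the lift and the action at each layer have the same joint law under $\tilde\mu_i$ as under $\tau_i$, and so does the final lift.

For each layer from the end of block $0$ on, define the \emph{window} of $i$ as the set of integers within distance $M/7$ of the target of some anchor in $U_i$.
Its diameter is less than $2M/3+2M/7<M$, so each position has at most one lift in the window.
Define the Markov policy $\mu_i$ to agree with $\tilde\mu_i$ before the end of block $0$, where $z=\tilde z$.
Afterwards, $\mu_i$ acts as $\tilde\mu_i$ does at the lift of its position in the window, and acts uniformly if there is no reachable such lift.
Each $\mu_i$ is a logger.
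Let $\rho$ be their equally weighted pool.

Call a path \emph{$i$-good} if its lift lies in all the windows of $i$, including the final one.
Each $i$-good path has the same probability under $\mu_i$ and $\tilde\mu_i$.
By \eqref{eq:tail} and a union bound, the probability of the other paths is, under either policy, at most
\[
    (H+1)\bigl(G^{10-M/7}+NG^{9-M}\bigr)\le\eta:=G^{-M/8}=\gamma^{M/32}.
\]
Here we used $N\le MG$, $H+1\le10M^2G$, $G\ge4$ and that $M$ is large.

Two conclusions follow.
First, by Step 4, every reachable pair has $d^\rho(s,a)\ge3^{-42}/(2M)-\eta\ge3^{-43}/M$, and so $C(\rho)\le C$.
Second, a good path has final lift at most $M$ in absolute value, and hence $|g|\le2^{-N}\le G^{-M}$ on it.
Since $|g|\le1$ everywhere,
\begin{equation}
    \E^\rho g^2\le G^{-2M}+\eta\le2\gamma^{M/32}.
    \label{eq:small}
\end{equation}
Some path has $g=1$, so $\Gamma(\rho)\ge\gamma^{-M/32}/2$.

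\emph{Step 6: two indistinguishable yields.}
Let $J_\pm:=\frac12\pm2\eps g\in[\frac14,\frac34]$, and let $y$ be Bernoulli with mean $J_\pm(\psi)$.
An $\eps$-optimal policy has $\E^{\hat\pi}g\ge1/2$ under $J_+$ and $\E^{\hat\pi}g\le-1/2$ under $J_-$.
A successful learner thus distinguishes the two data distributions, and their total variation distance is at least $1/2$.
By Pinsker's inequality, their Kullback--Leibler divergence is at least $1/2$.

The path and its logger have the same law in both cases.
The divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$.
Hence the divergence of the data is at most $86\,n\eps^2\,\E^\rho g^2$, and \eqref{eq:small} gives $n\ge\gamma^{-M/32}/(344\eps^2)$.
Since $M>3^{-44}C$ and $M$ is large, both assertions hold with a suitable absolute constant $c$.
\end{proof}

Every reachable edge in this example is logged with probability at least $1/C$.
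If a noisy bounded reward were observed at each step, averaging on each edge would find an $\eps$-optimal path from $\mathrm{poly}(H,C,1/\eps)$ samples.
The difficulty therefore comes entirely from attributing a total yield to the edges.
Together with Corollary~\ref{cor:tar}, the theorem shows that the worst-case price of pooling is $\gamma^{-\Theta(C)}$, and that TAR is optimal up to the constant in the exponent and a factor $H\log(e|\Theta|)$.

\section{Related Work}
\label{sec:related}

TAR and the advantage decomposition used here are from \cite{Miy25}, following work on trajectory regression such as \cite{IS11}.
The closest result to Theorem~\ref{thm:pool} is the change of trajectory measure lemma of \cite{JRX25}.
For one Markov behavior policy $\mu$ and a Markov target $\pi$, it gives $\E^\pi F^2\lesssim H^3\|d^\pi/d^\mu\|_\infty\,\E^\mu F^2$.
Ren and Xie~\cite{RX26} give sharp horizon rates for outcome-based offline RL, also for one Markov behavior policy.
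These results need only the target policy to be covered and assume no exploration.
We assume more on both counts in order to handle pools, and Theorem~\ref{thm:lower} shows that even then no fully polynomial version of the lemma holds for three policies.
The exponential separations between outcome and per-step feedback in \cite{CJRX25} and \cite{RX26} rest on generalized linear rewards in online learning and on non-additive outcomes, respectively.
Ours uses additive yields on a small, known and fully covered graph.

Conceptually, Theorem~\ref{thm:transfer} is closest to the work of Xie et al.~\cite{XFBJK23}.
They show that, under Bellman completeness, the existence of a covering \emph{distribution} makes optimistic online learning efficient.
That distribution need not be generated by a policy, and the combination lock has one with a constant coefficient.
We show that the existence of a covering \emph{policy} already makes undirected exploration cover.
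Other conditions under which undirected exploration works are given in \cite{LB18,DMMSS22}.
In form, the theorem is a Harnack inequality, comparing positive solutions of flow equations without any mixing assumption.
Length-independent estimates in a similar spirit are known for cut-balanced consensus systems~\cite{HT13} and regular branching programs~\cite{BRRY14}, with constants that depend on the number of states.

Among our tools, the identity \eqref{eq:variance} is the classical variance decomposition of a return~\cite{Sob82}.
The replacement of a policy by a Markov one with the same marginals is also classical~\cite[Section~5.5]{Put94}.
The task of the loggers in Section~\ref{sec:lower}, to stabilize an expanding map through noisy actions, is akin to control over a noisy channel~\cite{SM06}.

\section{Conclusion}
\label{sec:conclusion}

We have shown that one covering policy forces every exploring policy to cover, with a sharp bound that is free of the horizon and the state space.
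As a result, a single regression on a pooled log recovers both a near-optimal path and the advantages that explain it, at a cost linear in the horizon.
The dependence on the concentrability of the pool is polynomial for two loggers and unavoidably exponential from three on.

The constant in the exponent of Theorem~\ref{thm:lower} is far from optimized, and we do not know its true value for any number of loggers.
Another question is whether Theorem~\ref{thm:transfer} has an analogue for notions of coverage defined through features.

\begin{thebibliography}{DMMSS22}

\bibitem[BRRY14]{BRRY14}
M.~Braverman, A.~Rao, R.~Raz, and A.~Yehudayoff.
Pseudorandom generators for regular branching programs.
\emph{SIAM Journal on Computing}, 43(3), 2014.

\bibitem[CJ19]{CJ19}
J.~Chen and N.~Jiang.
Information-theoretic considerations in batch reinforcement learning.
In \emph{ICML}, 2019.

\bibitem[CJRX25]{CJRX25}
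F.~Chen, Z.~Jia, A.~Rakhlin, and T.~Xie.
Outcome-based online reinforcement learning: Algorithms and fundamental limits.
arXiv:2505.20268, 2025.

\bibitem[DMMSS22]{DMMSS22}
C.~Dann, Y.~Mansour, M.~Mohri, A.~Sekhari, and K.~Sridharan.
Guarantees for epsilon-greedy reinforcement learning with function approximation.
In \emph{ICML}, 2022.

\bibitem[HT13]{HT13}
J.~M. Hendrickx and J.~N. Tsitsiklis.
Convergence of type-symmetric and cut-balanced consensus seeking systems.
\emph{IEEE Transactions on Automatic Control}, 58(1), 2013.

\bibitem[IS11]{IS11}
T.~Id\'e and M.~Sugiyama.
Trajectory regression on road networks.
In \emph{AAAI}, 2011.

\bibitem[JRX25]{JRX25}
Z.~Jia, A.~Rakhlin, and T.~Xie.
Do we need to verify step by step? Rethinking process supervision from a theoretical perspective.
arXiv:2502.10581, 2025.

\bibitem[LB18]{LB18}
Y.~Liu and E.~Brunskill.
When simple exploration is sample efficient: Identifying sufficient conditions for random exploration to yield PAC RL algorithms.
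arXiv preprint, 2018.

\bibitem[Miy25]{Miy25}
K.~Miyaguchi.
Path learning with trajectory advantage regression.
arXiv preprint, June 2025.

\bibitem[Mun03]{Mun03}
R.~Munos.
Error bounds for approximate policy iteration.
In \emph{ICML}, 2003.

\bibitem[Put94]{Put94}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[RX26]{RX26}
X.~Ren and T.~Xie.
When does trajectory-level supervision permit efficient offline reinforcement learning?
arXiv:2606.18531, 2026.

\bibitem[SM06]{SM06}
A.~Sahai and S.~Mitter.
The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part~I: Scalar systems.
\emph{IEEE Transactions on Information Theory}, 52(8), 2006.

\bibitem[Sob82]{Sob82}
M.~J. Sobel.
The variance of discounted Markov decision processes.
\emph{Journal of Applied Probability}, 19(4), 1982.

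\bibitem[XFBJK23]{XFBJK23}
T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade.
The role of coverage in online reinforcement learning.
In \emph{ICLR}, 2023.

\end{thebibliography}

\end{document}
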